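\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\hv}{\mathbf{h}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\bv}{\mathbf{b}}
\newcommand{\tv}{\mathbf{t}}
\newcommand{\Am}{\mathbf{A}}
\newcommand{\Mm}{\mathbf{M}}
\newcommand{\dd}{\,\mathrm{d}}

\title{A Short Proof of the Moment Forms for NID Topic Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Arabshahi and Anandkumar on topic models with Normalized Infinitely Divisible (NID) topic proportions. The theorem states that certain combinations of the first three word moments, with weights given by univariate integrals, decompose into rank-one terms along the topics. The original proof imports a Bell polynomial formula for the mixed moments of NID variables, and then treats each pattern of off-diagonal indices. We need only the mean, variance and third central moment of one scalar random variable, after a change of measure. The argument does not use infinite divisibility. It also gives the coefficients of the decomposition explicitly, and corrects two signs in the printed weights.
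\end{abstract}

\section{Introduction}

A topic model describes each document by hidden proportions of $k$ topics, where each topic is a distribution on words. In Latent Dirichlet Allocation (LDA)~\cite{blei} the proportions are independent Gamma variables divided by their sum. Replacing the Gamma law by another positive Infinitely Divisible (ID) law gives the Normalized Infinitely Divisible (NID) distributions~\cite{favaro,mangili}.

Spectral methods learn the topics from a matrix and a third order tensor whose rank-one components are the topics~\cite{tensor}. For LDA, suitable combinations of word moments were found in~\cite{lda}. Arabshahi and Anandkumar~\cite[Theorem~1]{aa} extended them to NID topic models. Their proof starts from a formula of Mangili and Benavoli~\cite{mangili}, which writes a general mixed moment of the proportions as an integral of a product of Bell polynomials. It inserts this formula into three families of equations, one for each pattern of off-diagonal indices, and solves them simultaneously.

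The moments can also be obtained from the theory of normalized random measures. There they are sums over set partitions, and the partition probabilities are computed from a Poisson process of jumps; see Pitman~\cite{pk,pitman} and James, Lijoi and Pr\"unster~\cite[Propositions~2.3 and~3.5]{jlp}. For LDA, Do et al.~\cite{do} give partition formulas for moment tensors of every order.

In this work we avoid both the mixed moment formula and the partition calculus. The only source of dependence among the topics is the division by a common sum. The Gamma integral trades this division for an exponential change of measure, under which the unnormalized variables are still independent. Moreover, a symmetric tensor is determined by its values on a repeated test vector. Together these facts reduce the theorem to the first three cumulants of a single sum of independent variables. We never compute an entry of a tensor, so there are no index patterns to distinguish.

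The tools are classical. The Gamma integral also underlies the formula used in~\cite{aa}. The change of measure and its cumulants are central in~\cite{jlp}, and in the absence of drift our Lemma~\ref{lem} is a low order case of the moment formulas proved there with Poisson processes. Cumulants of independent sources are the standard tool of Independent Component Analysis (ICA), and Podosinnikova, Bach and Lacoste-Julien~\cite{dica} applied them to topic models with unnormalized topic intensities. Our contribution is the direct route from these tools to the theorem. Its proof relies on no result from the papers cited.

Sections~\ref{sec:model} and~\ref{sec:prop} recall the model and the distributions. Section~\ref{sec:main} states the theorem and outlines the argument, and Section~\ref{sec:conc} concludes. The whole proof is in the Appendix.

\section{Latent NID Topic Models}
\label{sec:model}

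Let $\Am=[\av_1|\cdots|\av_k]\in\R^{d\times k}$ be the topic-word matrix, whose columns are probability vectors. Words are encoded as standard basis vectors of $\R^d$, and $[k]=\{1,\dots,k\}$. A document is generated in three steps.
\begin{enumerate}
\item Draw independent, strictly positive variables $z_1,\dots,z_k$.
\item Put $Z=\sum_{j\in[k]}z_j$ and $\hv=(z_1/Z,\dots,z_k/Z)$.
\item Given $\hv$, draw the words $\xv_1,\xv_2,\dots$ independently, each by choosing topic $j$ with probability $h_j$ and then a word from $\av_j$.
\end{enumerate}
This is an NID topic model when the $z_j$ are ID. Since $\E[\xv_i\mid\hv]=\Am\hv$, conditional independence gives
\begin{equation}
\label{eq:words}
\E[\xv_1\otimes\cdots\otimes\xv_r]=\E\big[(\Am\hv)^{\otimes r}\big],
\end{equation}
and the same holds for any $r$ distinct positions in the document.

\section{Laplace Exponents of NID Distributions}
\label{sec:prop}

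The \emph{Laplace exponent} of a positive variable $z$ is $-\log\E[e^{-uz}]$. It is a smooth function of $u>0$. The Gamma$(\alpha,1)$ law has exponent $\alpha\log(1+u)$, and a positive $\gamma$-stable law, $0<\gamma<1$, has exponent proportional to $u^\gamma$.

\paragraph{L\'evy--Khintchine representation \cite[Theorem~16.14]{klenke}:}
A law on $[0,\infty)$ is ID exactly when its Laplace exponent has the form
\begin{equation}
\label{eq:lk}
\Psi(u)=\tau u+\int_0^\infty(1-e^{-ux})\,\nu(\mathrm{d}x),
\end{equation}
with a drift $\tau\ge0$ and a measure $\nu$ on $(0,\infty)$ satisfying $\int\min(1,x)\,\nu(\mathrm{d}x)<\infty$. We use this only in Remark~3.

\section{Moment Forms for Spectral Learning}
\label{sec:main}

We work under the partial homogeneity assumption of~\cite{aa}.

\begin{assumption}
\label{as}
There are numbers $\alpha_1,\dots,\alpha_k>0$ and a function $\Psi$ such that $\E[e^{-uz_j}]=e^{-\alpha_j\Psi(u)}$ for all $j\in[k]$ and $u\ge0$.
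\end{assumption}

With $\alpha_0=\sum_{j\in[k]}\alpha_j$, define
\[
\Omega_{mnp}=\int_0^\infty u^m\,\Psi^{(n)}(u)\,\Psi'(u)^p\,e^{-\alpha_0\Psi(u)}\dd u .
\]
This is the integral written $\Omega(m,n,p)$ in~\cite{aa}.

\begin{theorem}[Moment Forms; Arabshahi and Anandkumar]
\label{thm}
Under Assumption~\ref{as}, let
\begin{equation}
\label{eq:weights}
v=-\frac{\Omega_{111}}{\Omega_{010}^2},\qquad
v_1=-\frac{\Omega_{221}}{2\,\Omega_{120}\,\Omega_{010}},\qquad
v_2=-\frac{\frac12\Omega_{212}+3v_1\Omega_{111}\Omega_{010}}{\Omega_{010}^3},
\end{equation}
and form the moment combinations
\begin{align*}
\Mm_2={}&\E[\xv_1\otimes\xv_2]+v\,\E[\xv_1]\otimes\E[\xv_2],\\
\Mm_3={}&\E[\xv_1\otimes\xv_2\otimes\xv_3]+v_2\,\E[\xv_1]\otimes\E[\xv_2]\otimes\E[\xv_3]\\
&+v_1\Big(\E[\xv_1\otimes\xv_2]\otimes\E[\xv_3]+\E[\xv_1]\otimes\E[\xv_2\otimes\xv_3]
+\E\big[\xv_1\otimes\E[\xv_2]\otimes\xv_3\big]\Big).
\end{align*}
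Then
\begin{equation}
\label{eq:cp}
\Mm_2=\sum_{j\in[k]}\kappa_j\,\av_j\otimes\av_j,\qquad
\Mm_3=\sum_{j\in[k]}\lambda_j\,\av_j\otimes\av_j\otimes\av_j,
\end{equation}
where $\kappa_j=-\alpha_j\Omega_{120}$ and $\lambda_j=\frac12\alpha_j\Omega_{230}$.
\end{theorem}

We will see that these integrals converge absolutely, that $\Omega_{010}>0$, and that $\Omega_{120}<0$ unless $Z$ is constant. If $Z$ is constant, the formula for $v_1$ reads $0/0$, and the theorem holds with any value of $v_1$.

\paragraph{Remark 1: two corrected signs.}
The arXiv version of~\cite{aa} prints $v$, and the term $3v_1\Omega_{111}\Omega_{010}$ of $v_2$, with the opposite signs. Both must be changed. Take $k=d=2$, $\Am=I$ and standard exponential $z_1,z_2$, so that $h_1$ is uniform on $[0,1]$ and $v_1=-\frac12$. Then
\[
(\Mm_2)_{12}=\frac16+\frac v4,\qquad (\Mm_3)_{112}=-\frac1{12}+\frac{v_2}8 .
\]
These entries vanish only for $v=-\frac23$ and $v_2=\frac23$, the values given by~\eqref{eq:weights}. The printed formulas give $\frac23$ and $-\frac43$. The weights~\eqref{eq:weights} are the intended ones, since they solve the off-diagonal equations posed in the appendix of~\cite{aa}.

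\paragraph{Remark 2: special cases.}
For $\Psi(u)=\log(1+u)$ the $\Omega$'s are Beta integrals, and we recover the LDA weights of~\cite{lda},
\[
v=-\frac{\alpha_0}{\alpha_0+1},\qquad v_1=-\frac{\alpha_0}{\alpha_0+2},\qquad
v_2=\frac{2\alpha_0^2}{(\alpha_0+1)(\alpha_0+2)}.
\]
For $\Psi(u)=u^\gamma$, the substitution $w=\alpha_0u^\gamma$ gives $v=-\gamma$, $v_1=-\gamma/2$ and $v_2=\gamma^2/2$.

\paragraph{Remark 3: the role of infinite divisibility.}
Theorem~\ref{thm} needs only Assumption~\ref{as}. It holds, for instance, for arbitrary i.i.d.\ positive $z_j$. Infinite divisibility is useful at the next stage, because the tensor method of~\cite{tensor} asks for linearly independent $\av_j$ and positive coefficients. If the $z_j$ are ID and not constant, then $\nu\ne0$ in~\eqref{eq:lk}, so $\Psi'''(u)=\int x^3e^{-ux}\nu(\mathrm{d}x)>0$. Hence every $\lambda_j$ is positive, as is every $\kappa_j$.

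\paragraph{Overview of the proof of Theorem~\ref{thm}.}
Evaluated on a test vector $\tv$, both $\Mm_2$ and $\Mm_3$ become polynomials in the moments of the scalar $X=\langle\tv,\Am\hv\rangle$. The following lemma expresses these moments through three power sums $s_1,s_2,s_3$. The right sides of~\eqref{eq:cp} are multiples of $s_2$ and $s_3$. The only other terms that occur are $s_1^2$, $s_1s_2$ and $s_1^3$, and they are removed by $v$, $v_1$ and $v_2$ respectively.

\begin{lemma}
\label{lem}
For $\bv\in\R^k$ put $X=\sum_jb_jh_j$ and $s_r=\sum_j\alpha_jb_j^r$. Under Assumption~\ref{as},
\begin{align*}
\E[X]&=\Omega_{010}\,s_1,\\
\E[X^2]&=\Omega_{111}\,s_1^2-\Omega_{120}\,s_2,\\
2\,\E[X^3]&=\Omega_{212}\,s_1^3-3\,\Omega_{221}\,s_1s_2+\Omega_{230}\,s_3,
\end{align*}
and all six integrals converge absolutely.
\end{lemma}

\section{Conclusion}
\label{sec:conc}

Each moment of an NID vector is a one-dimensional integral of moments of vectors with independent coordinates. The topics therefore enter only through sums of rank-one terms, as they do in ICA. Under partial homogeneity the integration variable affects these sums only through scalar factors. This explains why a few univariate integrals, independent of the vocabulary and of the number of topics, suffice to diagonalize the moments.

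\section*{Appendix}

\paragraph{Proof of Lemma~\ref{lem}.}
Let $Y=\sum_jb_jz_j$, so that $X=Y/Z$. For $u>0$ define a probability measure by
$\E_u[F]=e^{\alpha_0\Psi(u)}\,\E[Fe^{-uZ}]$.
Multiply the Gamma integral $(r-1)!\,Z^{-r}=\int_0^\infty u^{r-1}e^{-uZ}\dd u$ by $Y^r$ and take expectations. Fubini's theorem applies because $X$ is bounded, and gives
\begin{equation}
\label{eq:gamma}
(r-1)!\;\E[X^r]=\int_0^\infty u^{r-1}e^{-\alpha_0\Psi(u)}\,\E_u[Y^r]\dd u .
\end{equation}
By independence, for $\theta$ near $0$,
\[
\log\E_u[e^{\theta Y}]=\alpha_0\Psi(u)-\sum_j\alpha_j\Psi(u-\theta b_j).
\]
The first three derivatives at $\theta=0$ are the mean, variance and third central moment of $Y$ under $\E_u$:
\begin{equation}
\label{eq:cum}
\mu=\Psi'(u)\,s_1,\qquad \sigma^2=-\Psi''(u)\,s_2,\qquad c=\Psi'''(u)\,s_3 .
\end{equation}
Inserting $\E_u[Y]=\mu$, $\E_u[Y^2]=\mu^2+\sigma^2$ and $\E_u[Y^3]=\mu^3+3\mu\sigma^2+c$ into~\eqref{eq:gamma} and integrating term by term gives the three formulas.

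To see that each of the six integrals converges absolutely, take $\bv=(1,\dots,1)$. Then $Y=Z$, each $s_r$ equals $\alpha_0$, and the integrand in~\eqref{eq:gamma} is positive and integrable. For $r\le2$ its terms are nonnegative, hence integrable. For $r=3$, the terms $\mu^3$ and $\mu\sigma^2$ are nonnegative with sum $\E_u[Z]\,\E_u[Z^2]\le\E_u[Z^3]$, by H\"older's inequality. Their contributions are therefore integrable, and by subtraction so is that of $c$. \hfill$\Box$

\paragraph{Proof of Theorem~\ref{thm}.}
Equation~\eqref{eq:cum} with $Y=Z$ shows that $\Psi'>0$, and that $\Psi''<0$ unless $Z$ is constant. So the denominators in~\eqref{eq:weights} are nonzero, except that for constant $Z$ we have $\Psi''=0$ and $\Omega_{120}=\Omega_{221}=0$.

Fix $\tv\in\R^d$ and take $b_j=\langle\tv,\av_j\rangle$, so that $X=\langle\tv,\Am\hv\rangle$. By~\eqref{eq:words} and Lemma~\ref{lem},
\begin{align*}
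\langle\Mm_2,\tv^{\otimes2}\rangle
&=\E[X^2]+v\,\E[X]^2\\
&=-\Omega_{120}\,s_2+\big\{\Omega_{111}+v\,\Omega_{010}^2\big\}\,s_1^2,\\[4pt]
\langle\Mm_3,\tv^{\otimes3}\rangle
&=\E[X^3]+3v_1\E[X^2]\,\E[X]+v_2\,\E[X]^3\\
&=\tfrac12\Omega_{230}\,s_3
-3\big\{\tfrac12\Omega_{221}+v_1\Omega_{120}\Omega_{010}\big\}\,s_1s_2\\
&\qquad+\big\{\tfrac12\Omega_{212}+3v_1\Omega_{111}\Omega_{010}+v_2\Omega_{010}^3\big\}\,s_1^3 .
\end{align*}
The three expressions in braces vanish by~\eqref{eq:weights}; for constant $Z$ the second vanishes for every $v_1$. Since $s_r=\langle\sum_j\alpha_j\av_j^{\otimes r},\tv^{\otimes r}\rangle$, the two sides of each identity in~\eqref{eq:cp} define the same polynomial in $\tv$. Both sides are symmetric tensors, by~\eqref{eq:words} and the form of $\Mm_3$, so they are equal. \hfill$\Box$

\end{document}
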